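# Solution differentiability for parametric control problems with mixed constraints and degenerate or discontinuous controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonlinear control problems with vector-valued mixed control–state constraints and a parameter $p$ in a Banach space. At each time the minimization of the Hamiltonian may be strongly regular, have a degeneracy of defect one, or change between two branches. In the last two cases certain Poisson brackets must not vanish. Thus the strict Legendre–Clebsch condition and the linear independence of the constraints may fail, and the control may have infinitely many jumps. We also assume strict complementarity almost everywhere, no corner at the end points, and a regular shooting matrix. Then a nominal extremal which is a local minimum extends to a Lipschitz family of local minima. State and adjoint are strictly differentiable at the nominal parameter, in Lebesgue spaces with finite exponent and pointwise away from corners. Under one further condition the dependence is $C^1$ in a neighborhood. No second order sufficient condition is assumed, because the Riccati condition turns out to be equivalent to optimality.

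**Keywords:** Parametric control problems, mixed control–state constraints, solution differentiability, Legendre–Clebsch condition, broken extremals, shooting, Riccati equation.

## 1. Introduction

For $p$ in a Banach space $P$, let $OC(p)$ be the problem of minimizing

$$J(x,u,p)=g(x(b),p)+\int_a^b L(x(t),u(t),p)\,dt \tag{1}$$

subject to

$$\dot x=f(x,u,p),\qquad x(a)=\varphi(p),\qquad \psi(x(b),p)=0, \tag{2}$$

$$C(x(t),u(t),p)\le 0\quad\text{for a.e. } t\in[a,b]. \tag{3}$$

Here $x\in\mathbb R^n$, $u\in\mathbb R^m$, $\psi$ has $r$ components and $C$ has finitely many. All data are $C^2$ and controls are measurable. Explicit dependence on time is included by adding a state. We ask when a solution of the nominal problem $OC(p_0)$ extends to a differentiable family of solutions.

**The regular case.** Maurer and Pesch 1994, Theorem 5.1, answer this question for a scalar control and a scalar constraint; see also Maurer and Pesch 1995. They assume a unique smooth minimizer of the Hamiltonian, the strict Legendre–Clebsch condition, finitely many non-tangential junctions, strict complementarity, a solvable Riccati equation and a regular shooting matrix. Malanowski and Maurer 1996 treat vector-valued constraints, and Bonnans and Hermant 2009 add pure state constraints.

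Without a junction structure one still has Lipschitz stability (Dontchev and Hager 1993) and directional or Bouligand derivatives (Malanowski 1995, 2001). All these results use a uniform Legendre–Clebsch condition. For mixed constraints they also use linear independence of the active gradients.

**Discontinuous and degenerate controls.** Sensitivity results for bang–bang controls with finitely many switchings are due to Kim and Maurer 2003 and Felgenhauer 2004. Optimality conditions for extremals with finitely many corners are given by Osmolovskii and Lempio 2000, Agrachev, Stefani and Zezza 2002, Poggiolini and Spadini 2011, Osmolovskii and Maurer 2012, and Agrachev and Motta 2026. Agrachev and Beschastnyi 2018 study Jacobi fields of analytic problems at singular points of the Jacobi equation. We know of no differentiability theorem for nonlinear problems which allows the Legendre–Clebsch condition to degenerate or the jumps to accumulate.

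**The result of this paper.** Theorem 5.1 below requires, at each time, *either* strong regularity of the pointwise minimization *or* one of four transversality conditions, which we call twist conditions. The remaining hypotheses are strict complementarity almost everywhere, no corner at $a$ or $b$, and a regular shooting matrix. The theorem contains the differentiability result of Maurer and Pesch and also covers:

- degenerate minimizers of the Hamiltonian, even on an uncountable set of times;
- infinitely many jumps of the control, and jumps created by the perturbation;
- the exchange of two constraints at a vertex, where linear independence must fail.

It also replaces the second order sufficient condition by mere optimality of the nominal solution. When all times are regular, the differentiability assertion is in substance that of Malanowski. The new part concerns the twist times. Singular arcs, pure state constraints and simultaneous switchings are not treated.

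**Method.** We keep the two steps of Maurer and Pesch.

*First step.* Sections 2 and 3 construct a family of extremals by shooting. Near a twist time the control depends on one scalar which is monotone in time, by the single crossing argument (Topkis 1978). We treat the crossing time of *every level* of this scalar as a switching time and differentiate all these times at once. The Lipschitz estimate is akin to Bressan 1988, and our change of the time variable is a graph completion as in Bressan and Rampazzo 1988.

*Second step.* Section 4 proves optimality with a Lipschitz field of extremals, as in Agrachev, Stefani and Zezza 2002. It also shows that the Riccati condition is necessary.

Section 5 states the main theorem and Section 6 gives examples.

## 2. The parametric boundary value problem and its twist times

A star denotes transposition. Put $z=(x,\lambda)$, $\zeta=(z,p)$, $\mathbb J(\gamma_x,\gamma_\lambda)=(\gamma_\lambda,-\gamma_x)$ and

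$$H=L+\lambda^*f,\qquad \tilde H=H+\mu^*C .$$

**The control window.** We fix a compact set $\Omega\subset[a,b]\times\mathbb R^m$ and admit only controls with $(t,u(t))\in\Omega$. A feasible pair is a *local minimum* if it is optimal among the feasible pairs with uniformly close states. A thin tube $\Omega$ around a continuous control gives weak minima. A large box gives strong minima among bounded controls.

Consider the pointwise problem

$$PP(t,\zeta):\qquad \text{minimize } H(z,u,p)\quad\text{subject to}\quad (t,u)\in\Omega,\quad C(x,u,p)\le0 ,$$

and let $h(t,\zeta)$ be its value. A multiplier of a solution $u$ is a vector $\mu\ge0$ with $\mu^*C=0$ and $\tilde H_u=0$. Let $\Sigma(t,\zeta)$ be the set of the gradients $\gamma=\nabla_z\tilde H$, taken over all solutions and their multipliers. An *extremal* of $OC(p)$ is a Lipschitz solution of

$$\dot z\in\mathbb J\,\Sigma(t,z,p)\quad\text{a.e.}, \tag{4}$$

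$$x(a)=\varphi(p),\qquad\psi(x(b),p)=0,\qquad\lambda(b)=\nabla_x(g+\nu^*\psi)(x(b),p). \tag{5}$$

We are given a nominal extremal $(z_0,\nu_0)$ with control $u_0$, and we write $\zeta_0=(z_0,p_0)$. The following definitions refer to $PP(\tau,\zeta_0(\tau))$.

**Regular times.** The time $\tau$ is *regular* if the solution is unique, the active gradients $C_{i,u}$ are linearly independent, and $\tilde H_{uu}$ is positive definite on the common kernel of those with $\mu_i>0$. It is *nondegenerate* if, in addition, all active constraints have positive multipliers.

**Solutions of defect one.** Let $\bar u$ be a solution with linearly independent active gradients, and let $T$ be their common kernel. The *defect* of $\bar u$ is the number of active constraints with zero multiplier plus the nullity of $\tilde H_{uu}|_T$.

Suppose the defect is one. If $C_i$ is active with $\mu_i=0$, replace $C_i\le0$ by the equation $C_i=v$. Otherwise add the equation $d^*u=v$, where $d$ spans the kernel of $\tilde H_{uu}|_T$. Let $\bar v$ be the value of $v$ at $\bar u$.

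The new program has independent active gradients at $\bar u$, positive multipliers for its active inequalities, and a positive definite reduced Hessian. By the implicit function theorem (Fiacco 1983) it has a $C^1$ local solution $U(\zeta,v)$. Its value $G(\zeta,v)$ is $C^2$, and $\nabla G$ is the gradient of its Lagrangian. We put

$$\alpha(\bar u)=\nabla_zG_v(\zeta_0(\tau),\bar v).$$

**Twist times.** The time $\tau$ is a *twist time* in each of the following cases. Here $\gamma$ and $\gamma^\pm$ are the gradients $\nabla_z\tilde H$ which belong to the solutions and multipliers named.

**(a)** (Degenerate minimizer.) There is a unique solution $\bar u$, it has defect one, and $\alpha(\bar u)^*\mathbb J\gamma\ne0$.

**(b)** (Jump.) There are exactly two solutions $u^\pm$, each of defect at most one, and $(\gamma^+)^*\mathbb J\gamma^-\neq0$. For each of them which has defect one, the two numbers $\alpha^*\mathbb J\gamma^-$ and $\alpha^*\mathbb J\gamma^+$ have a positive product.

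**(c)** (Bang–bang switching.) The functions $f,L,C$ are affine in $u$, and the solutions form a segment with ends $u^-\ne u^+$. At each end exactly $m$ constraints are active, their gradients are independent, and exactly one of their multipliers vanishes. Moreover $(\gamma^+)^*\mathbb J\gamma^-\neq0$.

**(d)** (Exchange of constraints.) The solution is unique, and exactly $m+1$ constraints are active, with gradients spanning $\mathbb R^m$. The multipliers form a segment with ends $\mu^-\ne\mu^+$, each with exactly $m$ positive components. Moreover $(\gamma^+)^*\mathbb J\gamma^-\neq0$.

Times of type (b), (c) or (d) are called *corners*. Our standing assumptions are these.

**(B1)** Every $\tau\in[a,b]$ is regular or a twist time. Each solution $u$ of $PP(\tau,\zeta_0(\tau))$ has $(\tau,u)$ in the interior of $\Omega$ relative to $[a,b]\times\mathbb R^m$.

**(B2)** Neither $a$ nor $b$ is a corner, and almost every regular time is nondegenerate.

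For a scalar control and one constraint with $C_u\ne0$ where it is active, every solution has defect at most one. At an interior minimizer $\alpha=\nabla_zH_u$. So condition (a) admits $H_{uu}=0$ whenever the Poisson bracket of $H_u$ and $H$ is nonzero.

**Local form of the minimized Hamiltonian.** For a function $G(\zeta,v)$ write

$$D(\zeta;v,v')=\int_0^1G_v(\zeta,v+\vartheta(v'-v))\,d\vartheta$$

for its divided difference in $v$. It is $C^1$ if $G$ is $C^2$.

LEMMA 2.1 *Assume* (B1). *Each $(\tau,\zeta_0(\tau))$ has a convex product neighborhood, called a chart, on which $h$ does not depend on $t$ and the following holds.*

*(i) If $\tau$ is regular, then $PP(t,\zeta)$ has a unique solution and multiplier, both Lipschitz in $\zeta$. The function $h$ is $C^1$ and $\Sigma=\{\nabla_zh\}$. Near points with strict complementarity, the solution, the multiplier and $\nabla_zh$ are $C^1$.*

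*(ii) If $\tau$ is a twist time, there are a sign $\iota=\pm1$, a compact set $K\subset\mathbb R$, a function $G(\zeta,v)$ of class $C^2$ for $v\in I=\operatorname{conv}K$, a Lipschitz function $U(\zeta,v)$ for $v\in K$, and $c_0>0$ such that:*

**(T1)** *$\iota h=\min_{v\in K}\iota G(\zeta,v)$. We write $K(\zeta)$ for the set of minimizers.*

**(T2)** *$\Sigma$ contains the vectors $\nabla_zG(\zeta,v)$, $v\in K(\zeta)$, and lies in their convex hull. If $K(\zeta)=\{v\}$, then $U(\zeta,v)$ is the only solution of $PP(t,\zeta)$.*

**(T3)** *$\iota\,\nabla_zD(\zeta;v,v')^*\,\mathbb J\nabla_zG(\zeta,v'')\le-c_0$ for all $v<v'$ and $v''$ in $K$.*

**(T4)** *$G(\cdot,v)$ is concave in $\lambda$ for $v\in K$. If $\iota=-1$, then $K=\{0,1\}$ and $\nabla_\lambda D(\zeta;0,1)=0$ whenever $K(\zeta)=K$.*

PROOF. In every case there are feasible points near a nominal solution for all nearby $\zeta$. Since $\Omega$ is compact, all solutions of $PP(t,\zeta)$ are then close to nominal ones, and the window plays no role.

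Part (i) is the standard result for strongly regular programs. The Karush–Kuhn–Tucker pair is locally unique and Lipschitz (Robinson 1980), and the gradient of the value is that of the Lagrangian (Jittorntrum 1984).

*Case (a).* Take $\iota=1$ and the functions $U,G$ introduced above. Let $K=[-\varepsilon,0]$ if the equation is $C_i=v$, and $K=[\bar v-\varepsilon,\bar v+\varepsilon]$ otherwise. Minimizing first for fixed $v$ gives (T1), and $U(\zeta,\cdot)$ maps $K(\zeta)$ bijectively onto the solutions of $PP$. The unique multiplier of such a solution is also a multiplier of the program with fixed $v$, which gives (T2). After replacing $v$ by $-v$ if necessary, (T3) holds by continuity on a small chart with small $\varepsilon$. Finally, $G$ is a minimum of functions affine in $\lambda$, which gives (T4).

*Case (b).* Label the solutions so that $(\gamma^+)^*\mathbb J\gamma^-<0$. Construct $K^\pm$ and $G$ near $u^\pm$ as in case (a). For a solution of defect zero, let $K^\pm$ be a point and $G$ the local optimal value. Translate the two sets so that $K^-$ lies at distance one to the left of $K^+$. Put $K=K^-\cup K^+$ and extend $G$ across the gap by a cut-off in $v$.

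For $v\in K^-$ and $v'\in K^+$, the vector $\nabla_zD$ is close to $\gamma^+-\gamma^-$, and

$$(\gamma^+-\gamma^-)^*\mathbb J\gamma^\pm=(\gamma^+)^*\mathbb J\gamma^-<0 .$$

For $v,v'$ in the same component we use the sign condition in (b). This proves (T3). The other properties follow as before.

*Cases (c) and (d).* Let $u^\pm(\zeta)$ be the vertices defined by the $m$ constraints which are active at $u^\pm$ in case (c), or which have $\mu_i^\pm>0$ in case (d). Take $K=\{0,1\}$. Let $U(\cdot,0)=u^-$ and $U(\cdot,1)=u^+$, let $G$ be the value of $H$ there, and interpolate $G$ linearly in $v$. Then $G$ is affine in $\lambda$. Property (T3) holds after a suitable labelling.

In case (c) take $\iota=1$. The two vertices share $m-1$ constraints, whose multipliers stay positive. The remaining multiplier at $u^\pm$ has the sign of $H(u^\mp)-H(u^\pm)$. So the vertex with the smaller value is the only solution of the linear program. If the values agree, the solutions form the edge, along which $\nabla_z\tilde H$ is affine.

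In case (d) take $\iota=-1$, and let $\mu^-_i=0=\mu_j^+$ for the active indices $i,j$. Then $i\neq j$. Each vertex is the strict local minimizer of the program with one constraint dropped.

The other $m-1$ active constraints define a curve. Its nominal tangent $d$ satisfies

$$\mu_j^-C_{j,u}d=-H_ud=\mu_i^+C_{i,u}d\ne0 .$$

So we can orient the curve such that $C_i$ and $C_j$ increase and $H$ decreases. The vertex met first is feasible and has the larger value, hence it is the only solution. If the values agree, the vertices coincide. Then $\nabla_\lambda D=0$, and the multipliers form the segment between the two vertex multipliers. ∎

By (B1), $K(\zeta_0(t))$ has at most two points in every twist chart, and it has two exactly at the corners. (A problem with a time of type (a) or (b) has no time of type (c).) Sections 3 and 4 use (B1) and (B2) only through the charts and the following property.

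**(C)** In regular charts, strict complementarity holds at $\zeta_0(t)$ for a.e. $t$. In twist charts, $K(\zeta_0(t))$ has at most two points, and only one if $t=a$ or $t=b$.

## 3. Shooting for parametric extremals

It is useful to add a term $e(t)^*x$ to $L$, with $e\in L^\infty$ small. Then (4) becomes

$$\dot z\in\mathbb J\,\Sigma(t,z,p)-(0,e(t)). \tag{6}$$

We call $\omega=(z(a),p,e)$ the *data* of a solution and put $\omega_0=(z_0(a),p_0,0)$. Only solutions uniformly close to $z_0$ are considered. The symbol $\Delta$ denotes the difference of the quantities with indices 2 and 1, and $c$ is a generic positive constant.

**Monotonicity.** In a twist chart, let $z$ solve (6) with $\Sigma$ replaced by the convex hull in (T2). By (T3), for $v<v'$ in $K$,

$$\frac{d}{dt}\,\iota D(\zeta(t);v,v')\le-\frac{c_0}2 . \tag{7}$$

Moreover,

$$v\in K(\zeta)\ \Rightarrow\ \iota D(\zeta;v,v')\ge0,\qquad v'\in K(\zeta)\ \Rightarrow\ \iota D(\zeta;v,v')\le0 . \tag{8}$$

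Hence every selection $v(t)\in K(\zeta(t))$ is nondecreasing. So $K(\zeta(t))$ is a single point for all but countably many $t$, and $z$ solves (6) itself.

In particular, the corners are countable. We fix a partition of $[a,b]$ into finitely many *regular intervals* and *twist intervals*, each covered by one chart, such that no partition point is a corner. On a twist interval $[\tau_0,\tau_1]$, the *crossing time* of a level $\ell\in I$ is

$$\theta(\ell)=\tau_0+\operatorname{meas}\{t\in[\tau_0,\tau_1]: v(t)\le\ell\}.$$

LEMMA 3.1 *For $\omega$ near $\omega_0$, (6) has exactly one solution. Any two such solutions satisfy*

$$\|\Delta z\|_\infty+\|\Delta\dot z\|_1+\|\Delta u\|_1\le c|\Delta\omega| .$$

*On twist intervals, also $\|\Delta v\|_1+\sup_\ell|\Delta\theta(\ell)|\le c|\Delta\omega|$. The same holds with $z(b)$ in place of $z(a)$ in the data.*

PROOF. On a regular interval, (6) is an ODE with Lipschitz right side. On a twist interval, the convexified inclusion has a bounded, upper semicontinuous right side with compact convex values. It therefore has local solutions (Filippov 1988).

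Take two solutions, and suppose $\theta_1(\ell)<t'<t''<\theta_2(\ell)$. Then $v=v_2(t'')\le\ell<v'=v_1(t')$. By (8) and (7),

$$0\le\iota D(\zeta_2(t'');v,v')-\iota D(\zeta_1(t');v,v')\le-\tfrac{c_0}{2}(t''-t')+c|\Delta\zeta(t')| .$$

With $\theta_*=\min(\theta_1,\theta_2)$, this and the symmetric argument give

$$|\Delta\theta(\ell)|\le c|\Delta\zeta(\theta_*(\ell))| .$$

By Fubini's theorem,

$$\int_{\tau_0}^t|\Delta v|\,dt'\le c\int_{\{\ell\in I:\ \theta_*(\ell)<t\}}|\Delta\zeta(\theta_*(\ell))|\,d\ell .$$

Since $|\Delta\dot z|\le c(|\Delta\zeta|+|\Delta v|+|\Delta e|)$, we obtain

$$|\Delta z(t)|\le c\big(|\Delta z(\tau_0)|+|\Delta p|+\|\Delta e\|_\infty\big)+c\int_{[\tau_0,t)}|\Delta z|\,d\mathfrak m .$$

Here $\mathfrak m$ is Lebesgue measure plus the image of $d\ell$ under $\theta_*$. Its mass is at most $\tau_1-\tau_0+|I|$. Gronwall's inequality for measures (Ethier and Kurtz 1986, Appendix 5) bounds $\|\Delta z\|_\infty$, and the other estimates follow.

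Comparison with $z_0$ shows that the solution stays in the chart, so it exists on the whole interval. For data at $b$, reverse both $t$ and $v$. ∎

**The variational system.** On a twist interval, complete the graph of the nominal selection $v_0$ by vertical segments at its jumps. Parametrize the completed graph by $\sigma=t+v+\text{const}$. On a regular interval put $\sigma=t+\text{const}$. Joining the pieces gives a parameter $\sigma\in[0,\bar\sigma]$ and nondecreasing Lipschitz functions $t(\sigma)$ and $v(\sigma)$. Primes on them denote $d/d\sigma$. Each corner corresponds to a *jump interval*, on which $t'=0$ and $v'=1$.

For $\tau$ in a twist interval, put $v^\pm=v_0(\tau\pm)$. By monotonicity and (C), $K(\zeta_0(\tau))=\{v^-,v^+\}$. Define

$$\hat\alpha(\tau)=\nabla_\zeta D(\zeta_0(\tau);v^-,v^+),$$

and let $\alpha=(\alpha_x,\alpha_\lambda)$ be its $z$-part. Since $\alpha^*\mathbb J\alpha=0$, the number $\alpha^*\dot z_0(\tau)$ is the same for both one-sided derivatives of $z_0$. Set

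$$\mathcal H(\sigma)=\begin{cases}h_{z\zeta}(\zeta_0(t))&\text{on regular intervals},\\[1mm] t'\,G_{z\zeta}(\zeta_0(t),v)+v'\,\dfrac{\alpha\,\hat\alpha^*}{\alpha^*\dot z_0}&\text{on twist intervals}.\end{cases} \tag{9}$$

The last term is zero where $v'=0$. By (T3), $\iota\alpha^*\dot z_0\le-c_0$ for a.e. $\sigma$ with $v'\ne0$. So $\mathcal H$ is bounded. The variational system for $w=(y,\eta)$, with a direction $q\in P$, is the linear ODE

$$w'=\mathbb J\,\mathcal H(\sigma)(w,q)-t'\,(0,e). \tag{10}$$

In the original time, (10) is driven by the measure $dt+dv_0$, which may have atoms and a singular continuous part. If $t(\sigma)=\tau$ is not a corner, we also write $w(\tau)$ for $w(\sigma)$.

LEMMA 3.2 *Let $\omega_1^k\neq\omega_2^k$ tend to $\omega_0$. Put $\delta_k=|\Delta\omega^k|$ and $w^k=\Delta z^k/\delta_k$. Let $\bar w^k$ solve (10) with the data $(w^k(a),q^k,e^k)=\Delta\omega^k/\delta_k$. If $t_k\to\tau$, then*

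$$\operatorname{dist}\big(w^k(t_k),\{\bar w^k(\sigma):t(\sigma)=\tau\}\big)\to0 .$$

PROOF. We may pass to subsequences. By Lemma 3.1 and Helly's theorem, $w^k$ converges pointwise to a function $\tilde w$ of bounded variation. Also $e^k$ converges weakly-$*$ to some $e$.

The $p$-derivatives of $\nabla_zh$, $\nabla_zG$ and $G_v$ along $\zeta_0$ span a separable subspace of $P^*$. So we may assume that each functional in its closure converges on $q^k$, and we write the limit as its value at $q$. Then $\bar w^k$ converges uniformly to the solution $w$ of (10) with data $(\tilde w(a),q,e)$.

We go through the intervals from left to right. On a regular interval, $\nabla_zh$ is Lipschitz, and it is $C^1$ near $\zeta_0(t)$ for a.e. $t$. Dominated convergence shows that $\tilde w$ solves (10). The convergence is uniform because the $w^k$ are equi-Lipschitz there.

Now let $[\tau_0,\tau_1]$ be a twist interval. Put $\Theta^k(\ell)=\Delta\theta^k(\ell)/\delta_k$. By Lemma 3.1, $\Theta^k$ is bounded and $\theta_i^k\to\theta_0$ uniformly in $\ell$. Also $v_i^k(t)\to v_0(t)$ if $t$ is not a corner.

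*Step 1: an integral identity.* We have

$$\nabla_zG(\zeta,v_2)-\nabla_zG(\zeta,v_1)=\int_IG_{zv}(\zeta,\ell)\,(1_{v_2>\ell}-1_{v_1>\ell})\,d\ell .$$

Fubini's theorem gives, uniformly for $t_-<t_+$ in $[\tau_0,\tau_1]$,

$$\begin{aligned}w^k(t_+)-w^k(t_-)={}&\int_{t_-}^{t_+}\big[\mathbb JG_{z\zeta}(\zeta_0,v_0)(w^k,q^k)-(0,e^k)\big]dt\\&-\int_I\mathbb JG_{zv}(\zeta_0(\theta_0(\ell)),\ell)\,\vartheta^k(\ell)\,\Theta^k(\ell)\,d\ell+o(1).\end{aligned} \tag{11}$$

Here $\vartheta^k(\ell)\in[0,1]$ is the fraction of the interval between $\theta_1^k(\ell)$ and $\theta_2^k(\ell)$ which lies in $[t_-,t_+]$.

*Step 2: behavior near one time.* Fix $\tau\in[\tau_0,\tau_1]$ and a small $\varepsilon>0$. There is a neighborhood $N$ of $\tau$, of length at most $\varepsilon$, on which $v_i^k$ stays within $\varepsilon$ of $\{v^-,v^+\}$ for large $k$. Let $t_\pm\in N$.

Levels outside $[v^--\varepsilon,v^++\varepsilon]$ do not contribute to (11). Levels within $\varepsilon$ of $v^\pm$ contribute $O(\varepsilon)$. For the remaining levels, $\theta_0(\ell)=\tau$, and $\theta_i^k(\ell)$ does not depend on $\ell$. Hence, for large $k$,

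$$w^k(t_+)-w^k(t_-)=-\vartheta^k\Theta^k\,(v^+-v^-)\,\mathbb J\alpha(\tau)+O(\varepsilon), \tag{12}$$

where $\vartheta^k$ and $\Theta^k$ are the common values for those levels. The first term is absent if $v^-=v^+$.

If $\tau$ is not a corner, it follows that $w^k(t_k)\to\tilde w(\tau)$ whenever $t_k\to\tau$. In every case $\alpha^*\mathbb J\alpha=0$ gives

$$\alpha(\tau)^*w^k(t_k)\to\alpha(\tau)^*\tilde w(\tau)=\alpha(\tau)^*\tilde w(\tau\pm). \tag{13}$$

*Step 3: the crossing times.* If $\ell\notin[v_0(\tau_0),v_0(\tau_1)]$, then $\Theta^k(\ell)=0$ for large $k$. Now let $v_0(\tau_0)<\ell<v_0(\tau_1)$ and $\tau=\theta_0(\ell)$. We exclude the countably many levels which are ends of jumps of $v_0$.

Write $\theta_i=\theta_i^k(\ell)$, and put

$$D^k=\iota D\big(\,\cdot\,;v_1^k(\theta_1-),v_2^k(\theta_2+)\big).$$

The two arguments enclose $\ell$ and cluster in $\{v^-,v^+\}$, so they converge to $v^-$ and $v^+$. For $t_-<\theta_1$ and $t_+>\theta_2$ we have $v_1^k(t_-)\le\ell<v_2^k(t_+)$. Apply (8) to this pair and let $t_-\uparrow\theta_1$ and $t_+\downarrow\theta_2$. This gives

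$$D^k(\zeta_2^k(\theta_2))-D^k(\zeta_1^k(\theta_1))\le0 .$$

Insert $D^k(\zeta_2^k(\theta_1))$ and divide by $\delta_k$. Between $\theta_1$ and $\theta_2$, the velocity $\dot z_2^k$ is close to one of the vectors $\dot z_0(\tau\pm)$. Using (13), we get

$$\iota\,\Theta^k(\ell)\,\alpha^*\dot z_0(\tau)+\iota\,\hat\alpha^*(\tilde w(\tau),q)\le o(1).$$

Exchanging the two solutions gives the opposite inequality. Therefore

$$\Theta^k(\ell)\to-\frac{\hat\alpha(\tau)^*(\tilde w(\tau),q)}{\alpha(\tau)^*\dot z_0(\tau)} . \tag{14}$$

*Step 4: passage to the limit.* In (11) take $t_-=\tau_0$, and let $t_+=t$ not be a corner. By (14) and dominated convergence,

$$\begin{aligned}\tilde w(t)=\tilde w(\tau_0)&+\int_{\tau_0}^t\big[\mathbb JG_{z\zeta}(\zeta_0,v_0)(\tilde w,q)-(0,e)\big]dt\\&+\int_{v_0(\tau_0)}^{v_0(t)}\mathbb J\,\frac{\alpha\,\hat\alpha^*(\tilde w,q)}{\alpha^*\dot z_0}\Big|_{\theta_0(\ell)}d\ell .\end{aligned}$$

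Here we used that the mean of $G_{zv}$ over a jump is $\alpha$, and that $G_{zv}=\alpha$ at the other levels.

Transfer $\tilde w$ to the variable $\sigma$, interpolating linearly on each jump interval. By (13), $\hat\alpha^*(\tilde w,q)$ is constant on such an interval. So the transferred function solves (10) and equals $w$.

At a corner, (12) and (14) show that every cluster point of $w^k(t_k)$ lies on the segment from $\tilde w(\tau-)$ to $\tilde w(\tau+)$. This segment is $\{w(\sigma):t(\sigma)=\tau\}$. ∎

**The shooting equation.** A map $\Phi$ is *strictly differentiable* at $\omega_0$ if

$$\Phi(\omega_2)-\Phi(\omega_1)=\Phi'(\omega_0)(\omega_2-\omega_1)+o(|\omega_2-\omega_1|)\qquad\text{as }\omega_1,\omega_2\to\omega_0 .$$

A map which is strictly differentiable at each point of an open set is $C^1$ there. Lemma 3.2 shows that $z(\tau)$ is strictly differentiable in $\omega$ if $\tau$ is not a corner. By dominated convergence, the same holds for $z(\cdot)$ in every Lebesgue space with finite exponent.

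Let $s=(\lambda(a),\nu)$ and $x(a)=\varphi(p)$. Define

$$F(s,p,e)=\big(\psi(x(b),p),\ \lambda(b)-\nabla_x(g+\nu^*\psi)(x(b),p)\big).$$

This map is strictly differentiable at $(s_0,p_0,0)$, where $s_0=(\lambda_0(a),\nu_0)$. Its $s$-derivative is the *shooting matrix*

$$M=\begin{pmatrix}\psi_xY&0\\ Z-\Gamma Y&-\psi_x^*\end{pmatrix},\qquad\Gamma=(g+\nu_0^*\psi)_{xx}. \tag{15}$$

Here $\psi_x$ and $\Gamma$ are taken at $(x_0(b),p_0)$. The pair $(Y,Z)$ is the value at $\bar\sigma$ of the matrix solution of (10) with $q=0$, $e=0$ and initial value $(0,I_n)$.

THEOREM 3.3 *Assume* (B1) *and* (B2), *and let $M$ be regular. For $(p,e)$ near $(p_0,0)$, the equation $F=0$ has exactly one solution $s(p,e)$ near $s_0$. This solution is Lipschitz, and it is strictly differentiable at $(p_0,0)$. Moreover, near $(s_0,p_0,0)$,*

$$|F(s_2,p,e)-F(s_1,p,e)|\ge c|s_2-s_1| . \tag{16}$$

PROOF. By strict differentiability, $s\mapsto s-M^{-1}F(s,p,e)$ has Lipschitz constant at most $1/2$ near $(s_0,p_0,0)$. For $(p,e)$ close to $(p_0,0)$ it maps a small ball around $s_0$ into itself. This gives existence, uniqueness, (16) and the Lipschitz property. Expanding the difference of two equations $F=0$ gives strict differentiability. ∎

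We denote the resulting extremal for $e=0$ by $z_p=(x_p,\lambda_p)$, its multiplier by $\nu_p$, and its control by $u_p$.

## 4. The Riccati ODE and second order conditions

For $q=0$ and $e=0$, write (10) as

$$y'=Ay+B\eta,\qquad\eta'=Wy-A^*\eta, \tag{17}$$

where $A=\mathcal H_{\lambda x}$, $B=\mathcal H_{\lambda\lambda}$ and $W=-\mathcal H_{xx}$. Concavity of $h$ in $\lambda$, together with (T3) and (T4), gives $B\le0$. The Riccati condition reads:

**(R)** The equation $Q'=-QA-A^*Q-QBQ+W$ has a symmetric solution on $[0,\bar\sigma]$ with $y^*(\Gamma-Q(\bar\sigma))y\ge0$ for all $y\in\ker\psi_x$.

Both directions of the equivalence with optimality use the following expansion of the cost.

LEMMA 4.1 *Two solutions of (6) with the same $p$ and data near $\omega_0$ satisfy, uniformly in $t$,*

$$\int_t^b(\Delta L+e_1^*\Delta x)\,dt+\lambda_1(b)^*\Delta x(b)-\lambda_1(t)^*\Delta x(t)=O(|\Delta\omega|^2).$$

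PROOF. Put $\gamma_1=(-\dot\lambda_1-e_1,\dot x_1)\in\Sigma(t,\zeta_1)$ and $E=\Delta h-\gamma_1^*\Delta z$. On regular intervals, $E=O(|\Delta z|^2)$.

On twist intervals, (T1) places $\Delta h$ between the two numbers $G(\zeta_2,v_i)-G(\zeta_1,v_i)$, $i=1,2$. So $|E|\le c|\Delta z|(|\Delta z|+|\Delta v|)$. From $L=h-\lambda^*\dot x$ we get

$$\Delta L+e_1^*\Delta x+\frac d{dt}(\lambda_1^*\Delta x)=E-\Delta\lambda^*\Delta\dot x .$$

Integrate and apply Lemma 3.1. ∎

THEOREM 4.2 (Sufficiency) *Under the hypotheses of Theorem 3.3, let* (R) *hold. Then there are $\kappa,\rho_0>0$ and a neighborhood $V$ of $p_0$ with the following property. For $p\in V$, every feasible pair with $\|x-x_0\|_\infty<\rho_0$ satisfies*

$$J(x,u,p)\ge J(x_p,u_p,p)+\kappa\int_a^b|x-x_p|^2dt . \tag{18}$$

*The two costs agree only if $(x,u)=(x_p,u_p)$.*

PROOF. Subtract a small multiple of the identity from $Q(\bar\sigma)$. The Riccati solution still exists on $[0,\bar\sigma]$, and its new terminal value $Q_b$ makes $\Gamma-Q_b$ positive definite on $\ker\psi_x$. Put

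$$S_b(\xi)=g(x_p(b),p)+\lambda_p(b)^*(\xi-x_p(b))+\tfrac12(\xi-x_p(b))^*Q_b(\xi-x_p(b)).$$

For large $\rho$, the function $g+\nu_p^*\psi+\rho|\psi|^2-S_b$ has a positive definite Hessian near $x_0(b)$, uniformly for $p$ near $p_0$. It vanishes at $x_p(b)$ together with its gradient. Hence

$$g(\xi,p)\ge S_b(\xi)\qquad\text{for }\xi\text{ near }x_0(b)\text{ with }\psi(\xi,p)=0 . \tag{19}$$

*The field.* For $\xi$ near $x_0(b)$, solve (6) backwards with

$$z(b)=(\xi,\nabla S_b(\xi)),\qquad e=-2\kappa(x-x_p).$$

For small $\kappa$, Lemma 3.1 and the contraction principle for $e$ give a unique solution. Call its state $X(t,\xi)$. The choice $\xi=x_p(b)$ yields $z_p$. For two values of $\xi$, the quantities $|\Delta\omega|$ and $|\Delta\xi|$ are comparable, and $\|\Delta e\|_\infty\le c\kappa|\Delta\xi|$.

We claim that, for small $\kappa$ and for $(\xi_1,\xi_2,p)$ near $(x_0(b),x_0(b),p_0)$,

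$$|X(t,\xi_2)-X(t,\xi_1)|\ge c|\xi_2-\xi_1|\qquad\text{for all }t. \tag{20}$$

Otherwise there are sequences with $\kappa_k\to0$, $p_k\to p_0$, $\xi_i^k\to x_0(b)$ and $t_k\to\tau$ along which the quotient of the two sides tends to zero. Lemma 3.2 then gives a solution of (17) with $y(\bar\sigma)\ne0$, $\eta(\bar\sigma)=Q_by(\bar\sigma)$, and $y(\sigma)=0$ for some $\sigma$. But such a solution satisfies $\eta=Qy$ and $y'=(A+BQ)y$, so $y$ has no zero. This proves (20).

Fix such a $\kappa>0$. By (20) and invariance of domain, the image of $X(t,\cdot)$ contains a ball around $x_p(t)$ whose radius does not depend on $t$ or $p$. The inverse is continuous in $(t,x)$ on the resulting tube.

*Verification.* On the tube, let $\Lambda(t,x)$ be the adjoint of the field trajectory through $(t,x)$. Define

$$S(t,X(t,\xi))=S_b(\xi)+\int_t^b\big(L-\kappa|X-x_p|^2\big)dt,$$

with the integral taken along that trajectory. Lemma 4.1 and (20) give $\Delta S=\lambda_1(t)^*\Delta x+O(|\Delta x|^2)$. So $\nabla_xS=\Lambda$, and this function is continuous.

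Along a field trajectory, $dS/dt=\Lambda^*\dot X-h+\kappa|X-x_p|^2$. Since $h$ and $\Lambda$ are continuous, subtracting the increment of $S$ in $x$ shows that

$$S_t=-h(t,x,\Lambda,p)+\kappa|x-x_p|^2$$

everywhere on the tube. Thus $S$ is $C^1$.

For small $\rho_0$ and $V$, the feasible states in question lie in the tube, and

$$\frac d{dt}S(t,x(t))+L=H(x,\Lambda,u,p)-h(t,x,\Lambda,p)+\kappa|x-x_p|^2\ge\kappa|x-x_p|^2 .$$

Integrate, and use (19) and $S(a,\varphi(p))=J(x_p,u_p,p)$. This gives (18).

If the costs agree, then $x=x_p$ and $u(t)$ solves $PP(t,z_p(t),p)$ a.e. That solution is unique a.e., so $u=u_p$. ∎

THEOREM 4.3 (Necessity) *Under the hypotheses of Theorem 3.3, let $(x_0,u_0)$ be a local minimum of $OC(p_0)$. Then* (R) *holds.*

PROOF. Let $R=(-B)^{1/2}$. For $\tilde u\in L^2(0,\bar\sigma;\mathbb R^n)$, let $y$ solve $y'=Ay+R\tilde u$, $y(0)=0$. Put

$$\mathcal Q(\tilde u)=\int_0^{\bar\sigma}(|\tilde u|^2-y^*Wy)\,d\sigma+y(\bar\sigma)^*\Gamma y(\bar\sigma),\qquad\mathcal P(\tilde u)=\int_0^{\bar\sigma}|y|^2t'\,d\sigma .$$

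The form $\mathcal Q$ is the squared norm plus a compact form. We use two standard facts about such forms on a Hilbert space (Hestenes 1951).

- If the form is nonnegative but not coercive, it has a nonzero null vector.
- If it is positive on the kernel of a compact nonnegative form, adding a large multiple of that form makes it coercive.

*Step 1: $\mathcal Q$ is positive on the kernel of $\mathcal P$.* If $\mathcal P(\tilde u)=0$, then $y$ vanishes outside the open jump intervals. On a jump interval with $\alpha_\lambda=0$ we have $A=R=0$, so $y=0$ there as well.

On any other jump interval, $c_1=-\alpha^*\dot z_0$ is positive by (T4) and (T3). By (9), $y=\beta\alpha_\lambda$ for a scalar function $\beta$ which vanishes at both ends. Put $c_2=\alpha_x^*\alpha_\lambda$. The component of $\tilde u$ along $\alpha_\lambda$ is $\sqrt{c_1}\,\beta'+c_2\beta/\sqrt{c_1}$, and $y^*Wy=c_2^2\beta^2/c_1$.

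So this interval contributes $c_1\int(\beta')^2d\sigma$, plus the squared norm of the other components of $\tilde u$. Hence $\mathcal Q(\tilde u)>0$ unless $\tilde u=0$.

*Step 2: $\mathcal Q$ is coercive on $\mathcal Z=\{\tilde u:\psi_xy(\bar\sigma)=0\}$.* Suppose not. Let $c_*$ be the infimum of the numbers $c\geq0$ for which $\mathcal Q+c\mathcal P$ is coercive on $\mathcal Z$. It is finite by Step 1. Then $\mathcal Q+c_*\mathcal P$ is nonnegative on $\mathcal Z$ and has a null vector $\tilde u\neq0$.

The multiplier rule gives $\eta$ and $\tilde\nu$ with $\tilde u=-R\eta$, such that $(y,\eta)$ solves (10) with $q=0$ and $e=c_*y$, and

$$y(0)=0,\qquad\psi_xy(\bar\sigma)=0,\qquad\eta(\bar\sigma)=\Gamma y(\bar\sigma)+\psi_x^*\tilde\nu .$$

If $c_*=0$, the regularity of $M$ gives $\eta=0$, a contradiction. So $c_*>0$, and $\mathcal P(\tilde u)>0$ by Step 1.

Regard $e=c_*y$ as a function of $t$. For small $\pi\in\mathbb R$, let $(x^\pi,u^\pi)$ be given by Theorem 3.3 for $(p_0,\pi e)$. These pairs are feasible for $OC(p_0)$. Since $M$ is regular, the derivative of $x^\pi$ at $\pi=0$ is $y$. Put

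$$j(\pi)=J(x^\pi,u^\pi,p_0),\qquad i(\pi)=\int_a^be^*x^\pi dt .$$

Both functions are Lipschitz. The function $i$ is strictly differentiable at $0$, with derivative $c_*\mathcal P(\tilde u)>0$. Hence $i'>0$ a.e. near $0$.

By (5), $\Delta g=\lambda_1(b)^*\Delta x(b)+O(|\Delta\pi|^2)$. Lemma 4.1 with $t=a$ now gives $\Delta j=-\pi_1\Delta i+O(|\Delta\pi|^2)$. So $j'(\pi)=-\pi i'(\pi)<0$ for a.e. small $\pi>0$. This contradicts optimality.

*Step 3: the Riccati solution.* For large $\rho$, the form $\mathcal Q+\rho|\psi_xy(\bar\sigma)|^2$ is coercive on all of $L^2$. Let $(Y(\sigma),Z(\sigma))$ solve (17) with terminal value $(I_n,\Gamma+\rho\psi_x^*\psi_x)$.

Suppose $Y(\sigma_1)d=0$ with $d\ne0$. Take $\tilde u=-RZd$ on $[\sigma_1,\bar\sigma]$ and $\tilde u=0$ before. Its state is $Yd$ on $[\sigma_1,\bar\sigma]$, so $\tilde u\neq0$. The identity $(y^*\eta)'=\eta^*B\eta+y^*Wy$ shows that the coercive form vanishes at $\tilde u$, which is impossible.

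So $Y$ is invertible throughout, and $Q=ZY^{-1}$ satisfies (R). ∎

## 5. Solution differentiability and sensitivity differentials

To obtain differentiability at every nearby parameter, we need property (C) to persist. The following condition ensures this.

**(B3)** The times $a$ and $b$ are nondegenerate, and every other time is nondegenerate or a twist time. If $\tau$ is of type (a) or (b), then $PP(t,\zeta)$ has at most two solutions for $(t,\zeta)$ near $(\tau,\zeta_0(\tau))$.

THEOREM 5.1 (Solution differentiability) *Let $(z_0,\nu_0)$ be an extremal of $OC(p_0)$ which satisfies* (B1) *and* (B2), *and let the shooting matrix (15) be regular. Then $(x_0,u_0)$ is a local minimum if and only if* (R) *holds. In that case there are a neighborhood $V$ of $p_0$ and extremals $(z_p,\nu_p)$ with controls $u_p$, $p\in V$, which agree with the nominal ones at $p_0$ and have the following properties.*

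*(1) The pair $(x_p,u_p)$ is the only minimum of $OC(p)$ in a uniform neighborhood of $x_0$ which does not depend on $p$, and (18) holds.*

*(2) The map $p\mapsto(z_p,u_p,\nu_p)$ is Lipschitz into $W^{1,1}\times L^1\times\mathbb R^r$.*

*(3) The maps $p\mapsto\nu_p$ and $p\mapsto z_p$ are strictly differentiable at $p_0$, the latter in every Lebesgue space with finite exponent. The map $(t,p)\mapsto z_p(t)$ is strictly differentiable at $(\tau,p_0)$ if $\tau$ is not a corner. If $\tau$ is nondegenerate, so are the control and the multiplier $\mu$.*

*(4) If* (B3) *also holds, then $\nu_p$ and $z_p$ are $C^1$ on $V$, in the same spaces. Moreover, $(t,p)\mapsto z_p(t)$ is strictly differentiable wherever $\Sigma(t,z_p(t),p)$ is a single point. If this is so everywhere, the map is $C^1$ on $[a,b]\times V$.*

PROOF. The equivalence and (1) are Theorems 4.2 and 4.3. Statement (2) follows from Theorem 3.3 and Lemma 3.1.

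The first assertion in (3) follows from Theorem 3.3 and Lemma 3.2. For the second, write

$$z_{p_2}(t_2)-z_{p_1}(t_1)=[z_{p_2}(t_2)-z_{p_1}(t_2)]+[z_{p_1}(t_2)-z_{p_1}(t_1)] .$$

Lemma 3.2 expands the first bracket. The second equals $\dot z_0(\tau)(t_2-t_1)+o(|t_2-t_1|)$, because $\Sigma$ is upper semicontinuous and is a single point at $(\tau,\zeta_0(\tau))$. Near a nondegenerate time, $u$ and $\mu$ are $C^1$ functions of $\zeta$.

Under (B3), take regular charts at the nondegenerate times, so small that strict complementarity persists. Take twist charts at all other times. These charts cover $z_p$ for $p$ near $p_0$, and (C) holds along $z_p$. So Lemma 3.2 applies with $z_p$ as reference, for a partition which avoids its corners. The shooting matrix at $p$ is regular by (16). Hence the proof of (3) applies at every $p\in V$, which gives (4). ∎

**The sensitivity differentials.** The derivative $(y,\eta,\tilde\nu)$ of $(x_p,\lambda_p,\nu_p)$ at $p_0$ in a direction $q$ is the unique solution of (10) with $e=0$ and

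$$\begin{aligned}&y(0)=\varphi_p\,q,\qquad\psi_xy(\bar\sigma)+\psi_p\,q=0,\\&\eta(\bar\sigma)=\Gamma y(\bar\sigma)+\psi_x^*\tilde\nu+(g+\nu_0^*\psi)_{xp}\,q .\end{aligned} \tag{21}$$

By (14), a corner moves at the rate $-\hat\alpha^*(w,q)/(\alpha^*\dot z_0)$.

**The shooting matrix must be regular.** Perturb $\psi$ to $\psi-p_1$ and $g$ to $g+p_2^*x$. The shooting equation becomes $F(s,p_0,0)=(p_1,p_2)$. Suppose it has solutions with $|s-s_0|=O(|p_1|+|p_2|)$ for all small $(p_1,p_2)$. Then $M$ is surjective. So for these perturbations, the regularity of $M$ is necessary for Lipschitz dependence of $s$.

**The theorem of Maurer and Pesch.** Assume the hypotheses of their Theorem 5.1, and let $\Omega$ be a thin tube around the continuous control $u_0$. Every time is then regular, and all times except the junctions are nondegenerate. With regular charts, (17), (15) and (R) become their variational system, shooting matrix and Riccati condition.

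At a junction, use the coordinate $v=C$. Let $\tilde C(\zeta)$ be the value of $C$ at the unconstrained minimizer of $H$. Then $G_v(\zeta,\tilde C(\zeta))=0$ and $G_{vv}>0$. Therefore

$$\alpha^*\dot z_0=-G_{vv}\,\frac{d\tilde C}{dt}\ne0$$

by their non-tangency condition. So the junctions are also of type (a), and (B3) holds.

Statement (4) makes $z_p(t)$ a $C^1$ function of $(t,p)$. The implicit function theorem, applied to $\tilde C=0$, gives $C^1$ junction points.

## 6. Examples

EXAMPLE 1 (Degenerate and discontinuous controls) Minimize

$$-x(1)+\int_{-1}^1\big(\Phi(u)+x+p\,L_1(x,u)\big)dt,\qquad\dot x=u,\quad x(-1)=0,$$

with $p_0=0$ and a large box as window. Here $L_1$ is any $C^2$ function, and $\Phi$ is $C^2$ and superlinear. Assume that $\Phi(u)-tu$ has at most two minimizers for $|t|<1$, and only one for $t=\pm1$.

The nominal adjoint is $\lambda_0=-t$, and $u_0(t)$ minimizes $\Phi(u)-tu$. At a degenerate minimizer, $\alpha=(0,1)$ and $\alpha^*\mathbb J\gamma=-1$. At a jump, $(\gamma^+)^*\mathbb J\gamma^-=u^--u^+\ne0$. So (B1) and (B2) hold.

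Further, $A=W=\Gamma=0$ and $M=1$, and $Q=0$ satisfies (R). Theorem 5.1 applies, and (21) gives, away from the corners,

$$\eta(t)=\int_t^1L_{1,x}\,dt,\qquad y(t)=-\int_{[-1,t]}(\eta+L_{1,u})\,du_0 . \tag{22}$$

At a jump, $L_{1,u}$ stands for the difference quotient in $u$. We consider three choices of $\Phi$.

*(i)* Let $\Phi=u^4/4$. Then $u_0=t^{1/3}$ and $H_{uu}=0$ at $t=0$. If $L_1$ is $C^4$, then $H_{uuuu}>0$ for small $p$. So there are at most two minimizers, (B3) holds, and the solution is $C^1$ in $p$.

For $L_1=u^2/2$, formula (22) gives $y=(1-|t|^{2/3})/2$. The control is continuous for $p\ge0$, but for $p<0$ it jumps from $-\sqrt{-p}$ to $\sqrt{-p}$. The $C^1$ dependence survives this change of structure.

*(ii)* Let $\Phi''\ge0$ vanish exactly on a Cantor set of positive measure which $\Phi'$ maps into $(-1,1)$. The image of this set is null, so $u_0$ is continuous but not absolutely continuous. Formula (22) contains a singular continuous term, which a pointwise linearization would miss.

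*(iii)* Modify $u^4$ inside $(1/4,1/2)$ by a small bump which creates exactly one double tangent. Continue to $(0,1/4]$ by $\Phi(u/2)=\Phi(u)/16$, and keep $u^4$ elsewhere. Then $\Phi$ is $C^2$, and $u_0$ has infinitely many jumps accumulating at $t=0$.

EXAMPLE 2 (Hypotheses that cannot be dropped) In the following problems $t\in[-1,1]$, $x(-1)=0$, $g=0$, $p_0=0$, and the end point is free. The optimal control minimizes $L$ pointwise.

*(i) Neither regular nor twist.* Let $\dot x=u$ and $L=u^4/4-(t^3+p)u$. At $t=0$, both $H_{uu}$ and the bracket in (a) vanish. We have $u_p=(t^3+p)^{1/3}\ge u_0$ for $p>0$. Integrating over $[0,p^{1/3}/2]$ gives $x_p(1)-x_0(1)\ge p^{2/3}/4$ for small $p>0$. The state is not Lipschitz in $p$.

*(ii) Three minimizers.* Let $\dot x=u^2$ and $L=u^2(u^2-1)^2-tu+pu^2$. At $t=0$ the minimizers are $-1,0,1$, and all brackets between them are nonzero. The outer branches have the values $p\pm t+O(t^2+p^2)$, and the middle one has the value $O(t^2)$.

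The middle branch is optimal on an interval of length $2p+o(p)$ for $p>0$, and nowhere for $p<0$. Hence the one-sided derivatives of $x_p(1)$ at $p=0$ differ by $2$.

*(iii) No strict complementarity.* Let $\dot x=u$, $L=(u-p)^2$ and $u\le0$. Every time is regular, but $x_p(1)=2\min(p,0)$.

## 7. Conclusion

The strict Legendre–Clebsch condition is not needed for solution differentiability at times where a twist condition holds. Degenerate minimizers, jumps, bang–bang switchings and exchanges of constraints all lead to the same variational system (10). Under (B1), (B2) and regularity of the shooting matrix, optimality of the nominal extremal alone gives a Lipschitz family of minima which is strictly differentiable at $p_0$. Under (B3) this family is $C^1$.

The method uses a single monotone scalar near each time. Degeneracies of defect two or more without strong regularity, as well as singular arcs, remain outside its scope.

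## References

AGRACHEV A.A. AND BESCHASTNYI I. (2018) Jacobi Fields in Optimal Control II: One-Dimensional Variations, preprint, SISSA, Trieste.

AGRACHEV A.A. AND MOTTA M. (2026) Second Order Optimality Conditions for Piecewise Regular Extremals in Optimal Control, arXiv:2607.10434.

AGRACHEV A.A., STEFANI G. AND ZEZZA P. (2002) Strong Optimality for a Bang–Bang Trajectory, *SIAM J. Control Optim.* **41**, pp. 991–1014.

BONNANS J.F. AND HERMANT A. (2009) Second-Order Analysis for Optimal Control Problems with Pure State Constraints and Mixed Control–State Constraints, *Ann. Inst. H. Poincaré Anal. Non Linéaire* **26**, pp. 561–598.

BRESSAN A. (1988) Unique Solutions for a Class of Discontinuous Differential Equations, *Proc. Amer. Math. Soc.* **104**, pp. 772–778.

BRESSAN A. AND RAMPAZZO F. (1988) On Differential Systems with Vector-Valued Impulsive Controls, *Boll. Un. Mat. Ital. B* (7) **2**, pp. 641–656.

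DONTCHEV A.L. AND HAGER W.W. (1993) Lipschitzian Stability in Nonlinear Control and Optimization, *SIAM J. Control Optim.* **31**, pp. 569–603.

ETHIER S.N. AND KURTZ T.G. (1986) Markov Processes: Characterization and Convergence, Wiley, New York.

FELGENHAUER U. (2004) Optimality and Sensitivity for Semilinear Bang–Bang Type Optimal Control Problems, *Int. J. Appl. Math. Comput. Sci.* **14**, pp. 447–454.

FIACCO A.V. (1983) Introduction to Sensitivity and Stability Analysis in Nonlinear Programming, Academic Press, New York.

FILIPPOV A.F. (1988) Differential Equations with Discontinuous Righthand Sides, Kluwer, Dordrecht.

HESTENES M.R. (1951) Applications of the Theory of Quadratic Forms in Hilbert Space to the Calculus of Variations, *Pacific J. Math.* **1**, pp. 525–581.

JITTORNTRUM K. (1984) Solution Point Differentiability without Strict Complementarity in Nonlinear Programming, *Math. Programming Study* **21**, pp. 127–138.

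KIM J.-H.R. AND MAURER H. (2003) Sensitivity Analysis of Optimal Control Problems with Bang–Bang Controls, *Proc. 42nd IEEE Conference on Decision and Control*, pp. 3281–3286.

MALANOWSKI K. (1995) Stability and Sensitivity of Solutions to Nonlinear Optimal Control Problems, *Appl. Math. Optim.* **32**, pp. 111–141.

MALANOWSKI K. (2001) Bouligand Differentiability of Solutions to Parametric Optimal Control Problems, *Numer. Funct. Anal. Optim.* **22**, pp. 973–990.

MALANOWSKI K. AND MAURER H. (1996) Sensitivity Analysis for Parametric Control Problems with Control–State Constraints, *Comput. Optim. Appl.* **5**, pp. 253–283.

MAURER H. AND PESCH H.J. (1994) Solution Differentiability for Parametric Nonlinear Control Problems with Control–State Constraints, *Control and Cybernetics* **23**, No. 1/2.

MAURER H. AND PESCH H.J. (1995) Solution Differentiability for Parametric Nonlinear Control Problems with Control–State Constraints, *J. Optim. Theory Appl.* **86**, pp. 285–309.

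OSMOLOVSKII N.P. AND LEMPIO F. (2000) Jacobi Conditions and the Riccati Equation for a Broken Extremal, *J. Math. Sci.* **100**, pp. 2572–2592.

OSMOLOVSKII N.P. AND MAURER H. (2012) Applications to Regular and Bang–Bang Control, SIAM, Philadelphia.

POGGIOLINI L. AND SPADINI M. (2011) Strong Local Optimality for a Bang–Bang Trajectory in a Mayer Problem, *SIAM J. Control Optim.* **49**, pp. 140–161.

ROBINSON S.M. (1980) Strongly Regular Generalized Equations, *Math. Oper. Res.* **5**, pp. 43–62.

TOPKIS D.M. (1978) Minimizing a Submodular Function on a Lattice, *Oper. Res.* **26**, pp. 305–321.
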